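\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\optp}{\mathrm{opt}^{+}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mv}{\mathrm{mv}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\polylog}{\mathrm{polylog}}
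\newcommand{\one}{\mathbf{1}}

\title{Jointly Private Online Algorithms from Competitive Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what differential privacy (DP) costs in competitive analysis. Our setting is an arbitrary finite metrical task system with request set $U$, a known horizon $n$ and an oblivious adversary. We give a generic reduction that turns any $c$-competitive algorithm into an $\eps$-jointly DP one by running it on a private synthetic stream. Let $\Delta$ bound the cost of serving a single request, in units of the additive constant of the competitive guarantee. Up to a factor $\polylog(n|U|\Delta)/\eps$, the new ratio is $2^{O(\sqrt{\log n\log 2c})}$ for every task system, however many states it has, $c^2$ for every covering problem, and $c$ for the $k$-server problem. The dependence on $\eps$ is optimal.

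The proof has two parts. We construct a pure-DP stream that preserves each test in a given family up to a relative error and an additive error linear in the description length of the test. We then show that a competitive algorithm supplies good solutions with short descriptions. The reduction takes exponential time.
\end{abstract}

\section{Introduction}

An online algorithm that places servers, fills a cache or builds a network acts in full view of its users, and its actions reveal their requests. Differential privacy (DP)~\cite{DMNS} limits such disclosure. A server must visit the requested point, so the action taken for a request cannot hide that request. The appropriate notion is therefore \emph{joint} DP~\cite{KPRU}: the actions taken for everybody else must hide it.

The standard general model for these problems is the \emph{metrical task system}~\cite{BLS}. An algorithm moves in a metric space of states. It pays for its movement and for serving each request in the state it has reached, and it is compared with the best trajectory in hindsight. This paper asks whether a good competitive algorithm for such a problem always implies a good private one.

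\paragraph{Private Optimization.}
Gupta et al.~\cite{GLMRT} gave private offline algorithms for vertex cover, set cover, Steiner tree and other problems, with a separate design for each. In the online setting there are private algorithms for packing in random order~\cite{HZ}, prediction from experts~\cite{AFKT,LY} and dynamic clustering~\cite{AACH}. Generic reductions are known for continually releasing a statistic or a solution of a batch problem~\cite{GTZ,CHU}. They do not compare the cost of a sequence of moves with the offline optimum. We know of no earlier reduction for task systems, and of no private $k$-server algorithm.

\paragraph{Private Streams.}
Our starting point is the work of Cohen et al.~\cite{CDG}. For Euclidean $k$-clustering, they replace the sensitive stream by a private one and hand it to a non-private online algorithm, whose guarantees, such as a bound on the number of center changes, then carry over. Their construction depends on the geometry of clustering. Sanitizers for general queries either revise their earlier output~\cite{QY}, which an online algorithm cannot use, or have error that grows polynomially with the length of the stream~\cite{KS}, which can far exceed the optimum.

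\subsection{Our Contributions}

We show that the private-stream approach works for every finite task system. Call an algorithm \emph{$c$-competitive} if its expected cost on every fixed stream is at most $c(\opt+1)$. The unit of cost is thus the additive constant. For a strictly competitive algorithm it can be chosen freely.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Consider a finite task system with request set $U$ and known horizon $n$, in which each single request can be served from the start state at cost at most $\Delta$. Every $c$-competitive algorithm yields an $\eps$-jointly DP algorithm whose competitive ratio is $\polylog(n|U|\Delta)/\eps$ times
\begin{enumerate}[(a),nosep]
\item $2^{O(\sqrt{\log n\log 2c})}$, with no further assumption;
\item $c\log(nkN)$, if $k$ agents move in $N$-point spaces and any one of them can serve a request;
\item $c^2$, for a covering problem.
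\end{enumerate}
The private algorithm takes exponential time.
\end{theorem}

Part (a) does not involve the number of states. Its ratio is $n^{o(1)}$ whenever $c$, $1/\eps$, $\log|U|$ and $\log\Delta$ are $n^{o(1)}$, whereas serving every request separately gives only $2n$. Part (b), applied to the algorithm of~\cite{BCLLM}, gives ratio $\polylog(nN\Delta)/\eps$ for $k$-server on any $N$-point metric. Part (c) gives a polylogarithmic multiple of $1/\eps$ for every covering problem with a polylogarithmic non-private ratio. Examples are set cover~\cite{AAABN}, Steiner forest~\cite{BC} and facility location~\cite{Mey}. The factor $1/\eps$ is necessary already for $c=2$ (\S\ref{sec:lower}).

For the systems in (b), if service costs are bounded and moves are expensive enough, the whole trajectory can be made DP with almost no loss in the ratio (Corollary~\ref{cor:plain}). Table~\ref{tab:comp} summarizes these results.

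\begin{table}[t]
\centering\small
\caption{Private algorithms for minimization problems. Here $\Pi=\polylog(n|U|\Delta)/\eps$. The second and last rows also have an additive error that depends on the privacy parameters.}
\label{tab:comp}
\begin{tabular}{lllll}
\toprule
\textbf{Source}&\textbf{Problems}&\textbf{Privacy}&\textbf{Ratio}&\textbf{Time}\\
\midrule
\cite{GLMRT}&specific offline covering problems&joint DP&problem-specific&polynomial\\
\cite{CDG}&online Euclidean $k$-clustering&DP&$O(c)$&polynomial\\
\midrule
Thm.~\ref{thm:main}(a)&all finite task systems&joint DP&$2^{O(\sqrt{\log n\log2c})}\,\Pi$&exponential\\
Thm.~\ref{thm:main}(b)&agent systems, e.g.\ $k$-server&joint DP&$c\log(nkN)\,\Pi$&exponential\\
Thm.~\ref{thm:main}(c)&all finite covering systems&joint DP&$c^2\,\Pi$&exponential\\
Cor.~\ref{cor:plain}&agents, cheap service, costly moves&DP&$(1+\zeta)^2c$&exponential\\
\bottomrule
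\end{tabular}
\end{table}

The privacy of the reduction comes from one mechanism. A \emph{test} is a function $f:[n]\times U\to[0,1]$, and its value on a stream $X$ is $f(X)=\sum_tf(t,x_t)$.

\begin{theorem}[Informal version of Theorem~\ref{thm:stream}]\label{thm:stream-informal}
Give each of finitely many tests a length $L(f)\ge1$, with $\sum_fe^{-L(f)}\le1$. For every $\zeta\in(0,1]$, an online $\eps$-DP algorithm turns $X\in U^n$ into $Z\in U^n$ so that, with high probability, $f(Z)$ and $f(X)$ agree for all $f$ up to a factor $1+\zeta$ and an additive error $L(f)\cdot\polylog(n|U|/\eps)/(\eps\zeta)$. The tests may depend on the earlier outputs.
\end{theorem}

The closest earlier result is PREM~\cite{PREM}. It is offline, and its additive error is polylogarithmic under approximate DP but of order $\sqrt n$ under pure DP.

\subsection{Technical Overview}

\paragraph{Base States and Rents.}
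We feed a random $1/K$ fraction $Y$ of the private stream $Z$ to the given algorithm $\cA$, and publish its state. Each real request is served by a round trip from this \emph{base} state, and we call the one-way cost its \emph{rent}. This is jointly DP by the billboard argument of~\cite{HHRRW}. The current rent is one of our tests, so the rents on $X$ and on $Z$ are comparable. As in sample-and-augment algorithms~\cite{GKR}, the rent on $Z$ is $K$ times the rent on $Y$ in expectation. What remains is to show that $\opt(Y)$ is not much larger than $\opt(X)$.

\paragraph{Short Descriptions from Competitiveness.}
For this we need a solution for $X$ whose rent is a test of small length. In an agent system we round the optimum at each scale. In a covering system we run $\cA$ only on the requests whose current rent is at least $r$. There are $O(c\cdot\opt/r)$ of them and they determine the run, much as a mistake bound gives a compression scheme~\cite{FW}. We then take the union of the runs over all scales $r$.

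A general task system has no unions. Many cheap requests may determine a state in which a single wrong synthetic request is very expensive. We handle this by describing streams \emph{relative to $Y$ itself}. Suppose that $Y$ becomes a good input for $\cA$ after $d$ corrections. The rent of that run is a test of length about $d$, so about $d\cdot\polylog/\eps$ requests of $Z$ are bad for it. Only a $1/K$ fraction of those reach $Y$. Hence $Y$ becomes a good input after far fewer than $d$ corrections. Each repetition of this argument loses a factor $O(c)$, and after about $\sqrt{\log n/\log2c}$ repetitions no correction is left. The repetitions occur only in the analysis.

\paragraph{Building the Stream.}
Without privacy, one keeps exponential weights on the errors of the tests and outputs a best response to them. This is Blackwell's strategy~\cite{Bla}; see also defensive generation~\cite{FP}. We compute the weights from private estimates on dyadic blocks~\cite{DNPR,CSS}. Each block is estimated against the weights in force at its start, and shorter blocks get larger learning rates. H\"older's inequality then stops the estimation errors from accumulating.

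\section{Preliminaries}

The request set $U$ is finite and contains an empty request $\perp$. A \emph{stream} is an element of $U^n$, where $n\ge2$. For any $f:[n]\times U\to\mathbb R$ we write $f(X)=\sum_tf(t,x_t)$. Powers of two may have negative exponents, and $\eps\in(0,1)$.

\subsection{Task Systems}

A \emph{task system} consists of a finite metric space $(\cS,\dist)$, a start state $s_0$, and service costs $\ell:\cS\times U\to[0,\infty]$ with $\ell(\cdot,\perp)=0$. A trajectory $s=(s_1,\dots,s_n)$ has
\[
\mv(s)=\sum_t\dist(s_{t-1},s_t),\qquad \cost(s,X)=\mv(s)+\sum_t\ell(s_t,x_t).
\]
Let $\opt(X)=\min_s\cost(s,X)$. An online algorithm chooses $s_t$ after seeing $x_1,\dots,x_t$. It is \emph{$c$-competitive}, for $c\ge1$, if $\E\,\cost(s,X)\le c(\opt(X)+1)$ for every stream $X$. We single out two classes.
\begin{itemize}
\item In a \emph{$(k,N)$-agent system}, $\cS$ is a product of $k$ spaces of at most $N$ points each, distances add over coordinates, and $\ell(s,x)=\min_i\ell_i(s^i,x)$, where $s^i$ is the position of agent $i$. This includes $k$-server and, for $k=1$, every system with $N$ states.
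\item In a \emph{covering system}, states are subsets of a finite set of resources with positive weights, $s_0=\emptyset$, distance is the weight of the symmetric difference, and $\ell(s,x)$ does not increase when $s$ grows. Keeping every resource ever used never raises the cost, so this includes problems with irrevocable purchases.
\end{itemize}

\subsection{Rents}

The \emph{rent} of request $x$ at state $b$ is $\rho(b,x)=\min_s\{\dist(b,s)+\ell(s,x)\}$. It is $1$-Lipschitz in $b$ and vanishes for $x=\perp$. To \emph{serve $x$ from $b$} is to serve it at a fixed minimizer $s$. The \emph{price} of $x$ is $\pr(x)=\rho(s_0,x)$. We assume that all prices are at most $\Delta$, where $\Delta\ge2$.

Fix a $c$-competitive algorithm $\cA$. For a stream $P$, let $V(P)$ be the expected cost of $\cA$ on $P$. Let $b^P_t$ be its state after $p_1,\dots,p_{t-1}$, and put
\[
R_P(t,x)=\E\,\rho(b_t^P,x),\qquad R^r_P=\min\{R_P,r\}.
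\]
These expectations are over the coins of $\cA$ only.

\begin{lemma}[Rents]\label{lem:rent}
Let $X$ and $P$ be streams.
\begin{enumerate}[(a),nosep]
\item For any trajectory $b$, serving each $x_t$ from $b_t$ costs at most $\mv(b)+2\sum_t\rho(b_t,x_t)$.
\item $\max_t\pr(x_t)\le\opt(X)\le2\sum_t\pr(x_t)$. Replacing requests by $\perp$ does not increase $\opt$.
\item $R_P(P)\le V(P)$ and $R_P(t,x)\le\pr(x)+V(P)$.
\item Serving $X$ from $b^P$ has expected cost at most $V(P)+2R_P(X)$. This also bounds $\opt(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), route the move from $s_{t-1}$ to $s_t$ through $b_{t-1}$ and $b_t$. In (b), the lower bound is the triangle inequality, the upper bound is (a) with $b_t=s_0$, and the last claim holds because $\ell(\cdot,\perp)=0$. For (c), $\cA$ pays at least $\rho(b^P_t,p_t)$ in step $t$, and its distance from $s_0$ is at most its cost. Part (d) follows from (a).
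\end{proof}

\subsection{DP and Joint DP}

An algorithm is \emph{$\eps$-DP} if changing one request changes the probability of any set of outputs by a factor at most $e^\eps$. It is \emph{$\eps$-jointly DP} if, for every $t$, this holds for the outputs $(s_{t'})_{t'\ne t}$ when $x_t$ is changed.

We use basic composition and two $\eps$-DP mechanisms for quantities of sensitivity one. Adding Laplace noise of scale $1/\eps$ has error at most $\ln(1/\gamma)/\eps$ with probability $1-\gamma$~\cite{DMNS}. The exponential mechanism chooses one of $J$ candidates, and with probability $1-\gamma$ its score is within $2\ln(J/\gamma)/\eps$ of the best~\cite{MT}.

\subsection{Soft Maxima}

For a distribution $w$ on a finite set, a vector $G$ on that set and $\tau>0$, let $\Phi^w_\tau(G)=\tau\ln\E_we^{G/\tau}$. This is convex and nondecreasing in $G$, and nonincreasing in $\tau$. H\"older's inequality and a direct calculation give, respectively,
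\begin{align}
\Phi^w_{\tau+\tau'}(G+G')&\le\Phi^w_\tau(G)+\Phi^w_{\tau'}(G'),\label{eq:holder}\\
\Phi^w_\tau(G+G')&=\Phi^w_\tau(G)+\Phi^{w'}_\tau(G')\quad\text{for }w'\propto we^{G/\tau}.\label{eq:chain}
\end{align}
Products and powers of vectors are taken coordinatewise. We also use
\begin{equation}\label{eq:prod}
e^{y-y^2}\le1+y\qquad\text{for }y\ge-1/2.
\end{equation}

\section{Private Stream Construction}\label{sec:stream}

Fix lengths $L_1,\dots,L_m\ge1$ with $\sum_ie^{-L_i}\le1$. In step $t$, an analyst announces functions $f_i(t,\cdot):U\to[0,1]$, determined by $z_1,\dots,z_{t-1}$ and the analyst's own coins. The mechanism outputs $z_t\in U$ and then reads $x_t$.

\begin{theorem}[Private Stream]\label{thm:stream}
Let $\zeta\in(0,1]$ and $\gamma\in(0,1)$. There is a mechanism that is $\eps$-DP for every value of the analyst's coins, and such that with probability at least $1-\gamma$, for all $i$,
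\[
f_i(Z)\le(1+\zeta)f_i(X)+\beta L_i/\zeta\qquad\text{and}\qquad f_i(X)\le(1+\zeta)f_i(Z)+\beta L_i/\zeta .
\]
Here $1\le\beta=O\big(\eps^{-1}\log^5n\cdot\log\frac{n|U|}{\eps\gamma}\big)$.
\end{theorem}

\subsection{From Block Estimates to a Stream}

We need an offline estimator whose error is controlled in exponential moment under given weights. Let $\Omega$ be a finite set, and let $h$ assign to each $u\in\Omega$ a vector $h(u)$ with entries in $[-1,1]$. For $\nu\in\mathbb R^\Omega$, write $h(\nu)=\sum_u\nu(u)h(u)$ and $h^2(\nu)=\sum_u\nu(u)h(u)^2$. We identify a set with its indicator. The following lemma is proved in Appendix~\ref{app:block}.

\begin{lemma}[Block Estimator]\label{lem:block}
Let $\eta\in[1/(8n),1]$, and let $h$ and a distribution $w$ on its coordinates be public. There is an algorithm, $\eps$-DP under adding or removing an element, that maps $X\subseteq\Omega$ to $\hat X\in\mathbb R^\Omega$. If $|X|\le n$, then with probability at least $1-\gamma$,
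\[
\Phi^w_\sigma\big(h(X-\hat X)-\eta h^2(X)\big)+\Phi^w_\sigma\big(h(\hat X-X)-\eta h^2(X)\big)\le1/n,
\]
where $\sigma=O\big(\frac{\log^2n}{\eps\eta}\log\frac{n|\Omega|}{\eps\gamma}\big)$ does not depend on $h$ or $w$.
\end{lemma}

By padding with zero tests, assume in this section that $n=2^H$. We use the lemma with $\Omega=[n]\times U$, $\eta=1/(8H)$, privacy $\eps/(2H)$ and failure probability $\gamma/n$. Put
\[
\lambda=\frac{\zeta}{2+\zeta},\qquad\theta_j=\frac12+4\eta j,\qquad\tau_j=2+4\sigma j\qquad(0\le j\le H).
\]
Vectors are indexed by pairs $(i,\pm)$. Once $z_t$ has been output, let $g_t(u)$ be the vector with entries $\pm\lambda\,(f_i(t,z_t)-f_i(t,u))$. The mechanism is Algorithm~\ref{alg:stream}, started on $[n]$ with $w(i,\pm)\propto e^{-L_i}$.

\begin{algorithm}[t]
\small
\caption{Private Stream: $\mathrm{Run}(I,w)$}\label{alg:stream}
\begin{algorithmic}[1]
\IF{$I=\{t\}$}
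\STATE Receive the tests for step $t$
\STATE Output the first $z_t\in U$ minimizing $\sum_i(w(i,+)-w(i,-))f_i(t,z_t)$, then read $x_t$
\ELSE
\STATE Let $I',I''$ be the first and second halves of $I$, each of length $2^j$
\STATE $\mathrm{Run}(I',w)$
\STATE $h(t,u)\gets\frac12\big(g_t(u)-(\theta_j+2\eta)g_t(u)^2\big)$ for $t\in I'$, and $0$ for other $t$
\STATE $\hat X\gets$ the block estimate of $\{(t,x_t):t\in I'\}$ for $h$ and $w$; \ $\hat G\gets2h(\hat X)$
\STATE $\mathrm{Run}(I'',w')$, where $w'\propto w\exp(\hat G/(\tau_j+2\sigma))$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
\emph{Privacy.} Fix the analyst's coins. The public inputs of each call to the estimator are determined by the outputs of earlier calls, and $Z$ is determined by all these outputs. A request enters at most $H$ calls. Changing it is one removal and one addition in each of them. Composition gives $\eps$-DP.

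\emph{Accuracy.} With probability $1-\gamma$ all $n-1$ calls succeed, and we assume this. Let $G_I=\sum_{t\in I}g_t(x_t)$ and $Q_I=\sum_{t\in I}g_t(x_t)^2$. We claim that every call $\mathrm{Run}(I,w)$ with $|I|=2^j$ satisfies
\begin{equation}\label{eq:induct}
\Phi^w_{\tau_j}(G_I-\theta_jQ_I)\le2(|I|-1)/n .
\end{equation}
For $I=\{t\}$, the choice of $z_t$ gives $\E_wg_t(x_t)\le0$. By \eqref{eq:prod} with $y=g_t(x_t)/2$, the left side is at most $2\ln(1+\E_wg_t(x_t)/2)\le0$.

Now let $|I|=2^{j+1}$, and let $X'$ be the set given to the estimator. Define
\begin{align*}
E^+&=G_{I'}-\theta_{j+1}Q_{I'}-\hat G=2h(X'-\hat X)-2\eta Q_{I'},\\
E^-&=\hat G-(G_{I'}-\theta_jQ_{I'})=2h(\hat X-X')-2\eta Q_{I'}.
\end{align*}
Since $|h(t,u)|\le|g_t(u)|\le1$, we have $h^2(X')\le Q_{I'}$. Lemma~\ref{lem:block}, scaled by two, gives $\Phi^w_{2\sigma}(E^+)+\Phi^w_{2\sigma}(E^-)\le2/n$. Moreover, $G_I-\theta_{j+1}Q_I\le E^++\hat G+(G_{I''}-\theta_jQ_{I''})$. Applying \eqref{eq:holder} and \eqref{eq:chain}, and then \eqref{eq:holder} again,
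\begin{align*}
\Phi^w_{\tau_{j+1}}(G_I-\theta_{j+1}Q_I)
&\le\Phi^w_{2\sigma}(E^+)+\Phi^w_{\tau_j+2\sigma}(\hat G)+\Phi^{w'}_{\tau_j+2\sigma}(G_{I''}-\theta_jQ_{I''})\\
&\le\Phi^w_{2\sigma}(E^+)+\Phi^w_{2\sigma}(E^-)+\Phi^w_{\tau_j}(G_{I'}-\theta_jQ_{I'})+\Phi^{w'}_{\tau_j}(G_{I''}-\theta_jQ_{I''}).
\end{align*}
This proves \eqref{eq:induct} by induction.

At the root, $\theta_H=1$ and $w(i,\pm)\ge e^{-L_i}/2$. So coordinate $(i,\pm)$ of $G_{[n]}-Q_{[n]}$ is at most $2+\tau_H(L_i+\ln2)\le2(\tau_H+1)L_i$. Since $(a-b)^2\le a+b$ on $[0,1]^2$, we get
\[
\lambda|f_i(Z)-f_i(X)|-\lambda^2\big(f_i(Z)+f_i(X)\big)\le2(\tau_H+1)L_i .
\]
We have $(1+\lambda)/(1-\lambda)=1+\zeta$ and $\lambda(1-\lambda)\ge2\zeta/9$. The theorem follows with $\beta=9(\tau_H+1)$.
\end{proof}

\section{From Private Stream to Private Competitive Algorithms}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that a finite task system with prices at most $\Delta$ has a $c$-competitive algorithm for horizon $n$. Let $\Pi=\log^{10}(n|U|\Delta)/\eps$. Then it has an $\eps$-jointly DP algorithm with competitive ratio
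\begin{enumerate}[(a),nosep]
\item $2^{O(\sqrt{\log n\log2c})}\cdot\Pi$ in general;
\item $O(c\log(nkN)\cdot\Pi)$ if it is a $(k,N)$-agent system;
\item $O(c^2\cdot\Pi)$ if it is a covering system.
\end{enumerate}
\end{theorem}

Serving every request from $s_0$ is $0$-jointly DP, and is $2n$-competitive by Lemma~\ref{lem:rent}. We may therefore assume that $c\le n$ and $\eps\ge1/n$. For the input $X$, write $\optp=\opt(X)+1$. By Lemma~\ref{lem:rent}, for every stream $P$,
\begin{equation}\label{eq:crude}
\opt(P)+1\le3n\Delta,\qquad V(P)\le3n^2\Delta,\qquad R_P(t,x)\le4n^2\Delta .
\end{equation}

\subsection{The Reduction}

Let $\cR$ be the set of powers of two in $[1/(2n),12n^2\Delta]$. We use Theorem~\ref{thm:stream} with $\zeta=1$ and $\gamma=1/(4n^3\Delta)$. Set $\Lambda=\ln(8n|U||\cR|)$ and $B=\beta\Lambda$, so that $B|\cR|=O(\log^8(n|U|\Delta)/\eps)$.

Algorithm~\ref{alg:main} has two parameters. One is a number $K\ge B|\cR|$. The other is a fixed family $\cF$ of tests, possibly empty, with lengths $L(f)\ge1$ and $\sum_fe^{-L(f)}\le1$.

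\begin{algorithm}[t]
\small
\caption{Private Competitive Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,n$}
\STATE Publish $b_t$, the state of $\cA$ after $y_1,\dots,y_{t-1}$
\STATE Announce the tests (T1)--(T3) for step $t$ to Algorithm~\ref{alg:stream} and obtain $z_t$
\STATE Set $y_t=z_t$ with probability $\chi(t,z_t)/K$, and $y_t=\perp$ otherwise; feed $y_t$ to $\cA$
\STATE Serve $x_t$ from $b_t$, and pass $x_t$ to Algorithm~\ref{alg:stream}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A gate keeps synthetic requests that are much too expensive away from $\cA$. The \emph{class} of $x$ is the least power of two $r\ge1$ with $\pr(x)\le r$. Class $1$ is always open. Any other class is open at time $t$ if it contains more than $B$ of $z_1,\dots,z_{t-1}$. Let $\chi(t,x)\in\{0,1\}$ indicate that the class of $x$ is open at time $t$. There are three kinds of tests.
\begin{enumerate}[label=(T\arabic*)]
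\item For each class $r$, the test $\one[x\text{ has class }r]\,(1-\chi(t,x))$, with length $\Lambda$.
\item For each $r\in\cR$ and each set of $d\ge0$ pairs $(t,x)$ with distinct times, the test $\chi R^r_P/r$, with length $(d+1)\Lambda$. Here $P$ is the stream $Y=(y_1,\dots,y_n)$ overwritten by these pairs.
\item For each $f\in\cF$, the test $\chi f$, with length $2L(f)$.
\end{enumerate}
The function $R_P(t,\cdot)$ depends on $Y$ only through $y_1,\dots,y_{t-1}$, so it can be announced in time. The three kinds contribute at most $1/8$, $1/4$ and $1/e$ to $\sum_ie^{-L_i}$, so the lengths are admissible.

\paragraph{Privacy.}
The trajectory $b$ is a function of $Z$, the sampling coins and the coins of $\cA$. It is therefore $\eps$-DP. On two streams that differ only at time $t$, the states $(s_{t'})_{t'\ne t}$ are the same function of $b$. Hence the algorithm is $\eps$-jointly DP.

\paragraph{Utility.}
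Let $\cE$ be the success event of Theorem~\ref{thm:stream}. By \eqref{eq:crude}, its complement contributes at most $1$ to the expectation of $\opt(P)$, of $V(P)$, or of a sum of $n$ values of $R_P$. On $\cE$,
\begin{equation}\label{eq:gate}
\text{every open class $r$ has }r\le2\optp,\qquad\text{and}\qquad|\{t:\chi(t,x_t)=0\}|\le5B|\cR| .
\end{equation}
Indeed, let $u$ be the test (T1) of a class $r>1$. If the class opens then $u(Z)>B$, so $u(X)>0$. Some $x_t$ then has price above $r/2$, and $r<2\opt(X)$. In any case $u(Z)\le B+1$, so $u(X)\le3B+2\le5B$.

If $f(t,\perp)=0$ and $f(t,\cdot)$ is determined before $y_t$ is sampled, then
\begin{equation}\label{eq:sample}
\E f(Y)=\tfrac1K\,\E\,(\chi f)(Z).
\end{equation}
Call a random stream $P$ \emph{causal} if $p_t$ is a function of $X$ and $y_1,\dots,y_t$. Then \eqref{eq:sample} applies to $R^r_P$. Let $\diff(P)=|\{t:p_t\ne y_t\}|$ and
\[
W_r(P)=\optp+\E\big[V(P)+r\cdot\diff(P)\big].
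\]

\begin{lemma}[Transfer]\label{lem:transfer}
For every causal $P$ and every power of two $r\ge1/n$,
\[
\text{\rm(a)}\ \ \E R^r_P(X)\le13K\,W_r(P),\qquad\quad
\text{\rm(b)}\ \ \E R^r_P(Y)\le\tfrac1K\big(2\,\E R_P(X)+5B\,W_r(P)\big).
\]
\end{lemma}
\begin{proof}
Write $W=W_r(P)$. On $\cE$, every request in an open class has $R_P(t,x)\le2\optp+V(P)$. Let $\bar r$ be the least power of two that is at least this bound, and let $r'=\min\{r,\bar r\}$. Then $\chi R^r_P=\chi R^{r'}_P$, and $r'\in\cR$ by \eqref{eq:crude}.

The event $\cE$ covers all tests (T2) at once. In particular it covers the one given by $r'$ and the realized differences between $P$ and $Y$. Multiplied by $r'$, the additive error of that test is
\[
r'B(\diff(P)+1)\le B\big(r\cdot\diff(P)+4\optp+2V(P)\big).
\]
Taking expectations, each of $\E(\chi R^r_P)(X)$ and $\E(\chi R^r_P)(Z)$ is at most twice the other plus $5BW$. Together with \eqref{eq:sample}, this gives (b).

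For (a), Lemma~\ref{lem:rent}(c) gives $R^r_P(Y)\le V(P)+r\cdot\diff(P)$. So $\E(\chi R^r_P)(Z)\le KW$, and $\E(\chi R^r_P)(X)\le2KW+5BW$. On $\cE$ there are at most $5B|\cR|$ times with $\chi(t,x_t)=0$, and each contributes at most $\opt(X)+V(P)$. In expectation they add at most $5B|\cR|W+1$. The total is at most $13KW$.
\end{proof}

The stream $Y$ is independent of the coins of the actual run of $\cA$, because the tests use only expected rents. Apply Lemma~\ref{lem:rent}(d), and then Lemma~\ref{lem:transfer}(a) with $P=Y$ and $r\ge4n^2\Delta$. The expected cost of Algorithm~\ref{alg:main} is at most
\begin{equation}\label{eq:cost}
\E\big[V(Y)+2R_Y(X)\big]\le27K\big(\E V(Y)+\optp\big).
\end{equation}
It remains to bound $\E V(Y)$.

\subsection{General Task Systems}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix an integer $q\ge1$. Let $\Gamma$ be the least power of two that is at least $8cn^{2/q}$. Take $K=\Gamma B|\cR|$ and $\cF=\emptyset$.

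For the analysis, let $r_0$ be the power of two in $[\optp/n,2\optp/n)$, and let $r_j=\Gamma^jr_0$. We define causal streams $P_0,\dots,P_q$, each by induction on time. Write $R_j=R_{P_j}$, $V_j=V(P_j)$ and $W_j=W_{r_j}(P_j)$. The entry of $P_j$ at time $t$ is
\[
\begin{cases}
x_t&\text{if }R_j(t,x_t)\ge r_j,\\
y_t&\text{otherwise, if }j\ge1\text{ and }R_{j-1}(t,y_t)<r_j,\\
\perp&\text{in the remaining case.}
\end{cases}
\]
In the first case, call $t$ a \emph{$j$-mistake}, and let $m_j$ be the number of $j$-mistakes. By Lemma~\ref{lem:rent}(c),
\begin{equation}\label{eq:mistakes}
m_jr_j\le\sum_{j\text{-mistakes }t}R_j(t,x_t)\le V_j .
\end{equation}
The stream $P_0$ arises from $X$ by replacing requests with $\perp$, so $V_0\le c\cdot\optp$. Since $r_0\cdot\diff(P_0)\le2\optp$, we have $W_0\le4c\cdot\optp$.

\paragraph{One step.}
We show that $W_{j+1}\le314c\,W_j$. By \eqref{eq:mistakes}, $R_j(X)\le V_j+R_j^{r_j}(X)$. Lemma~\ref{lem:transfer}(a) then gives $\E R_j(X)\le14KW_j$. Let $T_j=R_j^{r_{j+1}}(Y)$. Since $W_{r_{j+1}}(P_j)\le\Gamma W_j$ and $K\ge\Gamma B$, Lemma~\ref{lem:transfer}(b) gives
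\[
\E T_j\le33W_j .
\]
Next we bound $R_j(P_{j+1})$. The entries copied from $Y$ contribute at most $T_j$. Among the $m_{j+1}$ entries copied from $X$, those at $j$-mistakes contribute at most $V_j$ in total, and each of the others contributes less than $r_j$. By \eqref{eq:mistakes}, $m_{j+1}r_j\le V_{j+1}/\Gamma$. Competitiveness and Lemma~\ref{lem:rent}(d) now yield
\[
V_{j+1}\le c\big(V_j+2R_j(P_{j+1})+1\big)\le c(3V_j+2T_j+1)+\frac{2c}{\Gamma}V_{j+1}.
\]
Hence $V_{j+1}\le2c(3V_j+2T_j+1)$, and $\E V_{j+1}\le140c\,W_j$.

The stream $P_{j+1}$ differs from $Y$ only at $(j+1)$-mistakes and at times with $R_j(t,y_t)\ge r_{j+1}$. So $r_{j+1}\cdot\diff(P_{j+1})\le V_{j+1}+T_j$. Therefore $W_{j+1}\le\optp+2\E V_{j+1}+\E T_j\le314c\,W_j$.

\paragraph{The last stream is $Y$.}
On $\cE$, all requests of $X$ and $Y$ have price at most $2\optp$. By Lemma~\ref{lem:rent}, each $P_j$ then has optimum at most $4n\cdot\optp$. Every $R_j(t,x_t)$ and $R_j(t,y_t)$ is thus at most $7cn\cdot\optp$. This is less than $r_q\ge8cn\cdot\optp$, so $P_q=Y$ on $\cE$. Consequently
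\[
\E V(Y)\le W_q+1\le5c(314c)^q\optp .
\]
By \eqref{eq:cost}, the competitive ratio is $O\big(B|\cR|\,c^2n^{2/q}(314c)^q\big)$. Choose $q=\lceil\sqrt{\log n/\log2c}\,\rceil$. Since $c\le n$, the factor $c^2n^{2/q}(314c)^q$ is $2^{O(\sqrt{\log n\log2c})}$.
\end{proof}

\subsection{Agent Systems and Covering Systems}

For these classes a fixed family of tests replaces the iteration.

\begin{definition}[Compressible System]\label{def:compress}
For $\kappa\ge1$, a task system is \emph{$\kappa$-compressible} if there is a finite family $\cF$ of tests vanishing on $\perp$, with lengths $L(f)\ge1$ and $\sum_fe^{-L(f)}\le1$, such that every stream $X$ has coefficients $a_f\ge0$ satisfying
\begin{enumerate}[(i),nosep]
\item $\sum_fa_f(f(X)+L(f))\le\kappa\cdot\optp$;
\item $\opt(X')\le\kappa\cdot\optp+\sum_fa_ff(X')$ for every stream $X'$ with prices at most $2\optp$.
\end{enumerate}
\end{definition}

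The next lemma is proved in Appendix~\ref{app:compress}.

\begin{lemma}[Compression]\label{lem:compress}
A $(k,N)$-agent system is $O(|\cR|\log(nkN))$-compressible. A covering system with a $c$-competitive algorithm is $O(c|\cR|\log(n|U|))$-compressible.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Run Algorithm~\ref{alg:main} with the family $\cF$ of Definition~\ref{def:compress} and $K=B|\cR|$. By \eqref{eq:sample} and (T3),
\[
\E f(Y)\le\big(2f(X)+2\beta L(f)+\gamma n\big)/K\le3(f(X)+L(f)).
\]
On $\cE$, condition (ii) applies to $Y$ by \eqref{eq:gate}. With (i), this gives $\E\,\opt(Y)\le4\kappa\cdot\optp+1$, so $\E V(Y)\le6c\kappa\cdot\optp$. By \eqref{eq:cost} the ratio is $O(c\kappa B|\cR|)$. Now apply Lemma~\ref{lem:compress}.
\end{proof}

When single requests matter little, round trips are unnecessary. An example is $k$-median in a finite metric of diameter one, with a large fixed charge for relocating a center.

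\begin{corollary}[DP Trajectories]\label{cor:plain}
Let $\zeta\in(0,1]$, and let $\beta$ be as in Theorem~\ref{thm:stream} with $\gamma=1/n$. Consider a $(k,N)$-agent system with $\ell\le1$ in which all nonzero distances are at least $\beta\ln(2nkN)/\zeta^2$. Every $c$-competitive algorithm $\cA$ yields an $\eps$-DP algorithm with expected cost at most $(1+\zeta)^2c\cdot\opt(X)+O(c\beta/\zeta)$. Its output is a run of $\cA$, so it obeys every constraint that $\cA$ obeys on all inputs.
\end{corollary}
\begin{proof}
For each trajectory $s$, use the test $\ell(s_t,x)$. If $s$ consists of $d$ single-agent moves, give it length $1+d\ln(2nkN)$. There are at most $(nkN)^d$ such trajectories, so the lengths are admissible. Run $\cA$ on $Z$.

The additive error for $s$ is at most $\beta/\zeta+\zeta\cdot\mv(s)$. So on the success event, for all $s$, each of $\cost(s,X)$ and $\cost(s,Z)$ is at most $1+\zeta$ times the other plus $\beta/\zeta$. Apply this to the run of $\cA$ and to an optimal trajectory for $X$. For any $Z$ the expected cost is at most $c(n+1)+n$, so failure adds $O(c)$.
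\end{proof}

\subsection{The Dependence on $\eps$}\label{sec:lower}

The vertex cover lower bound of~\cite{GLMRT} carries over to joint DP, as follows. Let $d=\lfloor1/\eps\rfloor$. The resources are the $d+1$ vertices of a complete graph, with unit weights. A request is an edge, and it needs one of its endpoints. Buying both endpoints of each uncovered edge is $2$-competitive.

Let $n\ge\binom{d+1}2$, and reserve one time step for each edge. Let $X^v$ request the edges at $v$, so that $\opt(X^v)=1$. Let $t$ be the step of the edge $\{u,v\}$. The streams $X^u$ and $X^v$ agree at $t$ and differ in at most $2d$ other steps. Joint DP therefore gives
\[
\Pr_{X^v}[u\in s_t]+\Pr_{X^u}[v\in s_t]\ge e^{-2}\Big(\Pr_{X^u}[u\in s_t]+\Pr_{X^u}[v\in s_t]\Big)\ge e^{-2}.
\]
Summing over edges, some $X^v$ has expected cost at least $d/(2e^2)$. The ratio is $\Omega(1/\eps)$.

\section{Conclusion and Open Questions}

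For finite task systems and oblivious adversaries, a competitive algorithm always yields a jointly private one. When $c$, $1/\eps$, $\log|U|$ and $\log\Delta$ are subpolynomial in $n$, so is the private ratio. Several questions remain.
\begin{itemize}[nosep]
\item \textbf{The general ratio.} Can Theorem~\ref{thm:main}(a) be improved to $c^{O(1)}\cdot\Pi$? Is the square in part (c) needed?
\item \textbf{Running time.} Our test families are exponentially large, and we evaluate the expected rents of $\cA$ exactly. An efficient algorithm is open even for $k$-server.
\item \textbf{Large request sets.} If an $N$-state system allows all Boolean cost vectors, then $\log|U|$ is of order $N$ and our bounds are polynomial in $N$. Can a generic reduction avoid this?
\end{itemize}

\appendix

\section{The Block Estimator: Proof of Lemma~\ref{lem:block}}\label{app:block}

Like PREM~\cite{PREM}, the estimator works in $O(\log n)$ stages, each of which accounts for a constant fraction of the remaining data. A stage samples queries and applies the Prod update~\cite{CMS}. Each element retires when its own budget is spent, as in~\cite{FZ}. Fitzsimons~\cite{Fit} showed how to make private multiplicative weights pure-DP, and Zou~\cite{Zou} did so by perturbing the input of a selection-only algorithm with a martingale analysis. Our privacy step is a variant of input perturbation that is compatible with individual budgets.

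\subsection{The Algorithm}

Set
\begin{gather*}
S=\lceil\log_{3/2}n\rceil,\qquad\eps_1=\frac{\eps}{3S},\qquad\gamma_1=\frac{\gamma}{4S},\qquad p=\frac{\gamma_1}{|\Omega|},\qquad D=\ln\frac{12}{p\,\eps_1^2},\qquad\alpha=\Big\lceil\frac{4D}{\eps_1}\Big\rceil,\\
T=\frac{18D}{\eta^2},\qquad J=\Big\lceil\frac{6Sn^2D}{\eta}\Big\rceil,\qquad M=\frac{100(D+\ln J)}{\eps_1},\qquad\sigma_0=\frac M\eta,\qquad\sigma=(S+2)\sigma_0 .
\end{gather*}
This $\sigma$ has the order stated in the lemma. Let $\bar w$ be the law of the function $\phi:\Omega\to[-1,1]$ obtained by drawing a coordinate of $h$ from $w$ and multiplying it by a uniform sign. In this appendix, $\Phi$ without a superscript refers to $\bar w$.

We maintain public weights $b\in[0,1]^\Omega$, initially $1$, and the estimate $\hat X$, initially $0$. The \emph{remainder} is $\tilde X=bX$, and $|\tilde X|$ is its total mass. We run at most $S$ stages, each as follows.
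\begin{enumerate}
\item If $|\tilde X|+\mathrm{Lap}(1/\eps_1)\le2M$, stop the algorithm.
\item Secretly \emph{mark} each $u\in\Omega$ independently with probability $p$. For marked $u$, draw $\xi_u\in\mathbb Z$ from $\pi(\xi)\propto e^{-\eps_1|\xi|/4}$. For other $u$, put $\xi_u=0$.
\item Let $\nu_1\equiv1/|\Omega|$ and $\load_1\equiv0$. For $j=1,\dots,J$, let $a_j(u)=\one[\load_j(u)<T]$ and
\[
y_{j,u}(\phi)=-a_j(u)\,b(u)\big(\phi(u)+\eta\phi(u)^2\big)/\sigma_0 .
\]
Draw $\phi_j$ with probability proportional to
\[
\bar w(\phi)\exp\Big(\frac{\phi(a_j\nu_j)}{\sigma_0}+\sum_u(X(u)+\xi_u)\,y_{j,u}(\phi)-\alpha^2\sum_{u\text{ marked}}y_{j,u}(\phi)^2\Big).
\]
Set $\nu_{j+1}=\nu_j(1-\frac\eta2a_j\phi_j)$ and $\load_{j+1}=\load_j+a_j\phi_j^2$.
\item The \emph{lifetime} of $u$ is $\sum_{j\le J}a_j(u)$. Choose $j^*\in[J]$ by the $\eps_1$-DP exponential mechanism. The score of $j$ is the smaller of the $\tilde X$-mass with lifetime at most $j$ and the $\tilde X$-mass with lifetime at least $j$.
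\item Let $\bar a$ and $\bar\nu$ be the averages of $a_j$ and of $a_j\nu_j$ over $j\le j^*$. Add $\bar\nu$ to $\hat X$, and replace $b$ by $(1-\bar a)b$.
\end{enumerate}

\subsection{Privacy}

Given the earlier releases, steps 1 and 4 are $\eps_1$-DP. We show that the transcript $(\phi_1,\dots,\phi_J)$ of step 3 is $\eps_1$-DP too. Composition over the stages then gives $\eps$-DP.

Fix the element $u$ being added or removed, and condition on the marks and noise of all other elements. Write $y_j=y_{j,u}$. This function is determined by the transcript before round $j$. The load of $u$ never exceeds $T+1$, so on every transcript
\begin{equation}\label{eq:budget}
\alpha|y_j|\le\frac{2\alpha}{\sigma_0}\le\frac12,\qquad\alpha\sum_jy_j(\phi_j)^2\le\frac{4\alpha(T+1)}{\sigma_0^2}\le\frac{\eps_1}4 .
\end{equation}

Fix a transcript. Let $P_k$ be its probability when $u$ is unmarked and $X(u)=k$. Let $P'_k$ be its probability when $u$ is marked and $X(u)+\xi_u=k$. Take $k\in\{0,1\}$ and $\iota=1-2k$, so that $k+\iota$ is the other value of $X(u)$.

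Let $\mu_j$ be the law of $\phi_j$ given the past, when $u$ is unmarked and $X(u)=k$. The corresponding laws for $P_{k+\iota}$ and $P'_{k+\iota\alpha}$ are $\mu_j$ tilted by $e^{\iota y_j}$ and by $e^{\iota\alpha y_j-\alpha^2y_j^2}$. By \eqref{eq:prod} and Jensen's inequality, their normalizers satisfy
\[
\E_{\mu_j}e^{\iota\alpha y_j-\alpha^2y_j^2}\le1+\alpha\,\E_{\mu_j}[\iota y_j]\le\big(\E_{\mu_j}e^{\iota y_j}\big)^\alpha .
\]
Multiplying over $j$ and using \eqref{eq:budget}, we get $P'_{k+\iota\alpha}/P_k\ge(P_{k+\iota}/P_k)^\alpha e^{-\alpha\eps_1/4}$. Every $z\ge0$ satisfies $z\le e^{\eps_1}+e^{-(\alpha-1)\eps_1}z^\alpha$. Taking $z=P_{k+\iota}/P_k$ and using $\alpha\ge4$,
\begin{equation}\label{eq:spike}
P_{k+\iota}\le e^{\eps_1}P_k+e^{-\alpha\eps_1/2}P'_{k+\iota\alpha}.
\end{equation}

When $X(u)=k$, the actual probability of the transcript is $(1-p)P_k+p\bar P_k$, where $\bar P_k=\sum_\xi\pi(\xi)P'_{k+\xi}$. Shifting $\xi$ by one shows that $\bar P_{k+\iota}\le e^{\eps_1/4}\bar P_k$. Since $\pi(0)=\tanh(\eps_1/8)\ge\eps_1/9$,
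\[
p\,(e^{\eps_1}-e^{\eps_1/4})\,\pi(\iota\alpha)\ge\frac{p\,\eps_1^2}{12}e^{-\alpha\eps_1/4}=e^{-D-\alpha\eps_1/4}\ge e^{-\alpha\eps_1/2}.
\]
So the last term of \eqref{eq:spike} is at most $p(e^{\eps_1}-e^{\eps_1/4})\bar P_k$. We conclude that
\[
(1-p)P_{k+\iota}+p\bar P_{k+\iota}\le e^{\eps_1}\big((1-p)P_k+p\bar P_k\big).
\]
Averaging over the marks and noise of the other elements proves the claim.

\subsection{Accuracy}

Consider one stage, and let $F_j(\phi)=\phi\big(a_j(\nu_j-\tilde X)\big)-\eta\phi^2(a_j\tilde X)$. If nothing is marked, then $\phi_j$ has law proportional to $\bar we^{F_j/\sigma_0}$. In that case $\exp\big(\sum_{i\le j}(\Phi_{\sigma_0}(F_i)-F_i(\phi_i))/\sigma_0\big)$ is a nonnegative martingale with mean one. We exclude four events, each of probability at most $\gamma_1$:
\begin{itemize}[nosep]
\item the noise in step 1 exceeds $M$ in absolute value;
\item some element is marked;
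\item nothing is marked and the martingale ever exceeds $e^D$ (Ville's inequality);
\item the score of $j^*$ is more than $M/6$ below the best.
\end{itemize}
Over all stages these events have probability at most $\gamma$.

If the stage passes step 1, then $|\tilde X|\ge M\ge1$. A weighted median has score at least $|\tilde X|/2$, so $j^*$ has score at least $|\tilde X|/3$. Elements with lifetime at least $j^*$ have $\bar a=1$, so the remainder loses at least a third of its mass. The final remainder therefore has mass at most $3M$, whether the algorithm stops in step 1 or completes all $S$ stages.

\paragraph{The error of a stage.}
Fix $u$. Put $x=\tilde X(u)\in[0,1]$, $g_j=a_j(u)\phi_j(u)$ and $v=\nu_{j^*+1}(u)$. Sums over $j$ run up to $j^*$. The update rule and \eqref{eq:prod} give
\[
\sum_jg_j\nu_j(u)=\frac2\eta\Big(\frac1{|\Omega|}-v\Big),\qquad-\sum_jg_j\le\frac2\eta\ln(v|\Omega|)+\frac\eta2\sum_jg_j^2 .
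\]
Add $x$ times the second relation to the first, use $x\ln v-v\le-x$, and sum over $u$. Since $|\tilde X|\ge1$ and $\ln|\Omega|\le D$,
\[
\sum_jF_j(\phi_j)\le\frac{2D}\eta|\tilde X|-\frac\eta2\sum_u\tilde X(u)\,\load_{j^*+1}(u).
\]
The martingale bound adds at most $\sigma_0D\le D|\tilde X|/\eta$, so
\[
\sum_j\Phi_{\sigma_0}(F_j)\le\frac{3D}\eta|\tilde X|-\frac\eta2\sum_u\tilde X(u)\,\load_{j^*+1}(u).
\]
If $j^*<J$, the elements with lifetime at most $j^*$ have load at least $T$ and carry at least a third of the mass. The right side is then at most $0$. If $j^*=J$, it is at most $3Dn/\eta\le J/(2Sn)$. In both cases, convexity of $\Phi_{\sigma_0}$ gives
\begin{equation}\label{eq:stage}
\Phi_{\sigma_0}\big(\phi(\bar\nu-\bar a\tilde X)-\eta\phi^2(\bar a\tilde X)\big)\le\frac1{2Sn}.
\end{equation}

\paragraph{The final remainder.}
Let $\tilde X$ now be the final remainder. By Cauchy--Schwarz, $\phi(\tilde X)^2\le3M\phi^2(\tilde X)$. Since $\cosh y\le e^{y^2/2}$ and $M=\eta\sigma_0$, we get $\cosh\big(\phi(\tilde X)/(2\sigma_0)\big)\le\exp\big(\eta\phi^2(\tilde X)/(2\sigma_0)\big)$. The law $\bar w$ is symmetric, so
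\begin{equation}\label{eq:rest}
\Phi_{2\sigma_0}\big(-\phi(\tilde X)-\eta\phi^2(\tilde X)\big)\le0 .
\end{equation}

\paragraph{Putting the pieces together.}
The pieces $\bar a\tilde X$ of the stages and the final remainder sum to $X$. Combining \eqref{eq:stage} and \eqref{eq:rest} by \eqref{eq:holder},
\[
\Phi_\sigma\big(\phi(\hat X-X)-\eta\phi^2(X)\big)\le\frac1{2n}.
\]
Let $A$ and $A'$ be the two terms in Lemma~\ref{lem:block}. The left side equals $\sigma\ln\big(\frac12e^{A/\sigma}+\frac12e^{A'/\sigma}\big)$, which is at least $(A+A')/2$. Hence $A+A'\le1/n$.\qed

\section{Compression: Proof of Lemma~\ref{lem:compress}}\label{app:compress}

In both cases a test is specified by a scale $r\in\cR$ and a list of $d\ge0$ symbols from an alphabet of some size $Q$. We give it length $\ln(2|\cR|)+d\ln(2Q)$. These lengths are at least $1$ and satisfy $\sum_fe^{-L(f)}\le1$. We also use the following consequence of summing a geometric series: for $0\le y\le\bar y\le12n^2\Delta$,
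\begin{equation}\label{eq:layer}
y\le\frac1n+\sum_{r\in\cR,\ r\le\bar y}r\cdot\one[y\ge r].
\end{equation}

\paragraph{Agent systems.}
A symbol is a time, an agent and a destination, so $Q=nkN$. A list of symbols describes a trajectory $b$, and its test at scale $r$ is $\one[\rho(b_t,x)\ge r/2]$.

Let $s^*$ be optimal for $X$. For each $r\in\cR$ with $r\le3\optp$, define a lazy trajectory $b^r$: an agent jumps to its position in $s^*_t$ whenever it is more than $r/4$ away from it. There are at most $4\opt(X)/r$ jumps. Let $f_r$ be the test of $b^r$ at scale $r$, and give it coefficient $2r$.

The rent is a minimum over agents of a $1$-Lipschitz function of that agent's position. So $|\rho(b^r_t,x)-\rho(s^*_t,x)|\le r/4$, and
\[
\one[\rho(s_t^*,x)\ge r]\le f_r(t,x)\le\one[\rho(s^*_t,x)\ge r/4].
\]
Since $\rho\le\ell$, the right inequality gives $f_r(X)\le4\opt(X)/r$. This proves (i) with $\kappa=O(|\cR|\log(nkN))$.

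If $X'$ has prices at most $2\optp$, then $\rho(s^*_t,x'_t)\le3\optp$. Lemma~\ref{lem:rent}(a), \eqref{eq:layer} and the left inequality give $\opt(X')\le\opt(X)+2+\sum_r2rf_r(X')$. This is (ii).

\paragraph{Covering systems.}
A symbol is a time and a request, so $Q=n|U|$. A list with distinct times describes a stream $P$ that is $\perp$ elsewhere, and its test at scale $r$ is $\one[R_P(t,x)\ge r]$.

For each $r\in\cR$ with $r\le2\optp$, define $P^r$ by induction on time: its entry is $x_t$ if $R_{P^r}(t,x_t)\ge r$, and $\perp$ otherwise. Let $f_r$ be its test at scale $r$, and give it coefficient $2r$. The number of nonempty entries of $P^r$ is $f_r(X)$. By Lemma~\ref{lem:rent},
\[
rf_r(X)\le V(P^r)\le c\cdot\optp .
\]
This proves (i) with $\kappa=O(c|\cR|\log(n|U|))$.

Rents do not increase when the state grows. Indeed, if $b\subseteq b'$ and $s$ attains $\rho(b,x)$, then $s\cup b'$ is at least as good from $b'$. Let $b_t=\bigcup_rb^{P^r}_t$, the union of the states of $\cA$ on the streams $P^r$. Then $\E\,\mv(b)\le c|\cR|\cdot\optp$.

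Suppose that $X'$ has prices at most $2\optp$. Then $\E\rho(b_t,x'_t)$ is at most $2\optp$, and at most $R_{P^r}(t,x'_t)$ for every $r$. Lemma~\ref{lem:rent}(a) and \eqref{eq:layer} give
\[
\opt(X')\le c|\cR|\cdot\optp+2+\sum_r2rf_r(X'),
\]
which is (ii).\qed

\end{document}
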